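# The Exact Price of Distributional Robustness in Linear Quadratic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wasserstein distributionally robust (DR) controllers hedge against errors in a disturbance model learned from data, and they pay for this with a higher cost than an oracle that knows the true law. Martin and Belgioioso recently bounded the relative excess cost by a quantity that is locally linear in the radius $\rho$. They certified a tolerance $\epsilon$ with order $\epsilon^{-d}$ samples, where $d$ is the dimension of the disturbance trajectory. In this paper, we determine the worst-case price exactly. Let $\lambda_{\min}$ be the smallest eigenvalue of the true covariance, and let the nominal law be within distance $\delta\le\rho$ of the true one. We prove that the worst-case relative excess cost equals $(\rho+\delta)^2/\lambda_{\min}$ whenever $\delta\le\sqrt{\lambda_{\min}}/6$, and is at most twice this value otherwise. We then give a finite-sample bound that holds for all radii at once. For subgaussian disturbances, $p$ outputs and horizon $T$, order $(pT+\log(1/\zeta))/\epsilon$ samples suffice at confidence $1-\zeta$, whatever the state dimension. No design method improves on this order in general. At fixed confidence, fourth moments suffice.

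## I. Introduction

Controllers for power grids, vehicles and industrial plants are often designed from a short record of past disturbances. A controller tuned to such a record also fits its sampling errors. Distributionally robust (DR) control addresses this by minimizing the largest expected cost over a set of plausible laws. For linear quadratic problems, Wasserstein balls are a common choice, because they lead to convex programs with well-understood saddle points [2], [3].

Martin and Belgioioso [1] asked how much this protection costs relative to an oracle. Their main theorem bounds the relative excess cost by
$$
2\rho(2\hat\beta+\rho)\,\alpha^2 .\tag{1}
$$
Here $\rho$ is the radius, $\hat\beta^2$ is the largest eigenvalue of the sample covariance, and $\alpha^{-2}$ is the smallest eigenvalue of the true covariance. Their proof needs the ball to contain the true law. They ensure this by assuming tails lighter than Gaussian and taking $\rho$ of order at least $N^{-1/d}$, for $N$ samples in dimension $d$. The resulting sample complexity is of order $\epsilon^{-d}$. To our knowledge, (1) is the best existing bound for this problem.

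Results in neighboring settings suggest that more is true. Radii of order $N^{-1/2}$ can already certify out-of-sample costs [4], [5]. For a fixed smooth problem, the DR optimizer moves by $O(\rho)$ as $\rho\to0$, which points to an excess cost of order $\rho^2$ [6], [7]. For scalar sparse regression, [8] proves an in-sample error of order $\rho^2$ under a restricted eigenvalue condition, and [9] bounds the excess risk of DR regression under Wasserstein shifts. We are not aware of a result that identifies the worst-case price of a DR controller at a given radius, or its optimal sample complexity.

In this paper, we address both questions. First, on the event used in [1], we replace (1) by $4\alpha^2\rho^2$ for $\alpha\rho\le1/6$, and by $8\alpha^2\rho^2$ for all $\rho$. The constant $4$ is optimal, and it is a special case of an exact formula (Theorem 1). Second, we remove the lower limit on the radius and weaken the tail assumption. The resulting bound has order $\alpha^2\rho^2+pT/N$ (Theorem 2). Third, we prove that both terms are necessary (Theorems 3 and 4). The main new step is to split a white component off the true disturbance and to apply the adversary's optimality conditions to that component.

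More broadly, the passage from a linear to a quadratic bound parallels the analysis of certainty equivalence under model error in [10]. Our concentration and minimax arguments adapt standard methods for random-design least squares [11], [12].

## II. Problem Statement

We use the setting of [1]. Over a horizon $T$, the system is
$$
x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad y_t=C_tx_t+v_t,
$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and $y_t\in\mathbb R^p$. The vectors $\mathbf x,\mathbf u,\mathbf y,\mathbf v$ stack the times $0,\dots,T-1$. We set $\mathbf w=(x_0,w_0,\dots,w_{T-2})$ and $\boldsymbol\xi=(\mathbf w,\mathbf v)\in\mathbb R^d$. Let $\mathcal P$ be the set of zero mean laws on $\mathbb R^d$ with finite second moments. The true law $\mathbb P^\star\in\mathcal P$ has covariance $\Sigma^\star\succ0$, and $\alpha=\lambda_{\min}(\Sigma^\star)^{-1/2}$.

Policies have the form $\mathbf u=\mathbf K\mathbf y$, where $\mathbf K$ belongs to the set $\mathcal K$ of lower block-triangular matrices. Given $\mathbf Q\succeq0$ and $\mathbf R\succ0$, their cost is
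$$
J(\mathbf K,\mathbb P)=\mathbb E_{\mathbb P}[\mathbf x^\top\mathbf Q\mathbf x+\mathbf u^\top\mathbf R\mathbf u].
$$
The oracle controller $\mathbf K^\star$ minimizes $J(\cdot,\mathbb P^\star)$ over $\mathcal K$. We assume that its cost $J^\star$ is positive, so that relative errors are defined.

For a nominal law $\hat{\mathbb P}\in\mathcal P$ with covariance $\hat\Sigma$, the DR controller $\mathbf K_{\rm dr}$ is any minimizer over $\mathcal K$ of
$$
J_{\rm dr}(\mathbf K)=\sup\{J(\mathbf K,\mathbb P):\ \mathbb P\in\mathcal P,\ \mathbb W(\hat{\mathbb P},\mathbb P)\le\rho\},\tag{2}
$$
where $\mathbb W$ is the Euclidean 2-Wasserstein distance. In the *data-driven case*, $\hat{\mathbb P}$ is the empirical law of the points $\boldsymbol\xi^k-\bar{\boldsymbol\xi}$, where $\boldsymbol\xi^1,\dots,\boldsymbol\xi^N$ are independent samples from $\mathbb P^\star$ with average $\bar{\boldsymbol\xi}$. The price of distributional robustness is
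$$
\varsigma=\frac{J(\mathbf K_{\rm dr},\mathbb P^\star)-J^\star}{J^\star}.
$$

We study two questions.

> 1. How large can $\varsigma$ be, given the radius and the accuracy of the nominal law?
> 2. Which radii and sample sizes guarantee $\varsigma\le\epsilon$, and can another method use fewer samples?

## III. Main Results

In Section III-A, we express the DR problem as a game between matrices and derive a deterministic bound on $\varsigma$ from its saddle point. We then combine this bound with a concentration estimate that involves only $pT$ dimensions. In Section III-B, we construct systems that match the bounds.

### A. Suboptimality and sample complexity analysis

Throughout, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Frobenius (or Euclidean) inner product and norm, and $\|\cdot\|_2$ is the operator norm. We write $\langle Y,Y'\rangle_\Sigma=\operatorname{Tr}(Y\Sigma Y'^\top)$, with associated seminorm $\|\cdot\|_\Sigma$. We start from the standard purified output parametrization; see, e.g., [2], [3].

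**Proposition 1.** *There are matrices $M_{\mathbf K}$ such that $J(\mathbf K,\mathbb P)=\|M_{\mathbf K}\|_\Sigma^2$ for every $\mathbb P\in\mathcal P$ with covariance $\Sigma$. They form an affine space $\mathcal M=M^\star+\mathcal L$, where $M^\star=M_{\mathbf K^\star}$. The rows of all matrices in the linear space $\mathcal L$ lie in one subspace of dimension $pT$.*

*Proof.* The dynamics give $\mathbf x=\mathbf G\boldsymbol\xi+\mathbf H\mathbf u$ and $\mathbf y=\mathbf F\boldsymbol\xi+\mathbf C\mathbf H\mathbf u$. Here $\mathbf H$ is strictly lower block-triangular, $\mathbf C=\operatorname{blkdiag}(C_t)$, and $\mathbf F\in\mathbb R^{pT\times d}$ has full row rank. Thus $\mathbf u=\mathbf U\mathbf F\boldsymbol\xi$ with $\mathbf U=(I-\mathbf K\mathbf C\mathbf H)^{-1}\mathbf K$. The map $\mathbf K\mapsto\mathbf U$ is a bijection of $\mathcal K$, with inverse $\mathbf U\mapsto\mathbf U(I+\mathbf C\mathbf H\mathbf U)^{-1}$. The claims follow with
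$$
M_{\mathbf K}=\begin{bmatrix}\mathbf Q^{1/2}(\mathbf G+\mathbf H\mathbf U\mathbf F)\\ \mathbf R^{1/2}\mathbf U\mathbf F\end{bmatrix}.\qquad\blacksquare
$$

Since $J^\star>0$, we have $0\notin\mathcal M$. Optimality of $M^\star$ gives $\langle M^\star,D\rangle_{\Sigma^\star}=0$ for all $D\in\mathcal L$. Writing $M=M_{\mathbf K_{\rm dr}}$ from now on, we obtain
$$
\sqrt\varsigma=\|M-M^\star\|_{\Sigma^\star}/\|M^\star\|_{\Sigma^\star}.\tag{3}
$$

We next describe the adversary through the Gelbrich distance, defined by
$$
\mathbb G(\Sigma_1,\Sigma_2)^2=\operatorname{Tr}\big(\Sigma_1+\Sigma_2-2(\Sigma_2^{1/2}\Sigma_1\Sigma_2^{1/2})^{1/2}\big).
$$
It is a lower bound on $\mathbb W$ between any two laws with these covariances [13]. Moreover, if $\ell\ge d$ and $L_1\in\mathbb R^{d\times\ell}$ satisfies $L_1L_1^\top=\Sigma_1$, then
$$
\mathbb G(\Sigma_1,\Sigma_2)=\min\{\|L_1-L_2\|:\ L_2\in\mathbb R^{d\times\ell},\ L_2L_2^\top=\Sigma_2\}.\tag{4}
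$$
This is the Procrustes formula [14]. Indeed, $L_2=\Sigma_2^{1/2}O$ with $OO^\top=I$, and the maximum of $\langle L_1,L_2\rangle$ over such $O$ is the nuclear norm of $\Sigma_2^{1/2}L_1$.

The following lemma collects facts that are known in closely related forms [3], [5], [9]. We include a proof because our nominal law may be discrete and degenerate.

**Lemma 1.** *Let $\hat L\in\mathbb R^{d\times\ell}$, $\ell\ge d$, satisfy $\hat L\hat L^\top=\hat\Sigma$. The covariances of the laws in (2) form the set*
$$
\mathcal G=\{\Sigma\succeq0:\mathbb G(\hat\Sigma,\Sigma)\le\rho\}=\{(\hat L+\Delta)(\hat L+\Delta)^\top:\|\Delta\|\le\rho\}.
$$
*A DR controller exists. For each DR controller there is $L=\hat L+\Delta$, with $\|\Delta\|\le\rho$, such that*
$$
\langle ML,M'L\rangle=\|ML\|^2=J_{\rm dr}(\mathbf K_{\rm dr})\qquad\text{for all }M'\in\mathcal M.\tag{5}
$$
*If $\rho>0$, then for some $\lambda>0$,*
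$$
\|\Delta\|=\rho,\qquad M^\top ML=\lambda\Delta,\qquad M^\top M\preceq\lambda I.\tag{6}
$$

*Proof.* The two descriptions of $\mathcal G$ agree by (4), and every covariance in (2) lies in $\mathcal G$ by [13]. Conversely, let $\hat{\boldsymbol\xi}\sim\hat{\mathbb P}$ and let $g$ be an independent standard normal vector. Then $z=\hat L^\dagger\hat{\boldsymbol\xi}+(I-\hat L^\dagger\hat L)g$ has zero mean and identity covariance, and $\hat Lz=\hat{\boldsymbol\xi}$. Hence the law of $(\hat L+\Delta)z$ is within distance $\|\Delta\|$ of $\hat{\mathbb P}$.

For $\rho>0$, a minimizer exists because $J_{\rm dr}(\mathbf K)\ge\rho^2\|M_{\mathbf K}\|_2^2$. For $\rho=0$, the problem is least squares. The set $\mathcal G$ is compact, and it is convex because the ball in (2) is closed under mixtures. By Sion's minimax theorem, $M$ forms a saddle point with some $LL^\top\in\mathcal G$. In particular, $M$ minimizes $\|M'L\|^2$ over $M'\in\mathcal M$, which gives (5).

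If $\rho>0$, then $ML\ne0$ and so $M^\top ML\ne0$. The first two claims in (6) are then the first-order conditions for the maximizer $\Delta$. The third follows from the usual trust-region argument. Whenever $\|\Delta-Z\|=\rho$, we have $2\langle\Delta,Z\rangle=\|Z\|^2$, and so
$$
0\le\|ML\|^2-\|M(L-Z)\|^2=\lambda\|Z\|^2-\|MZ\|^2.
$$
Every matrix not orthogonal to $\Delta$ has a nonzero multiple $Z$ of this kind. By continuity, $M^\top M\preceq\lambda I$. $\blacksquare$

The proof of (1) in [1] compares the worst-case costs of two controllers. We use the orthogonality relation (5) instead, which removes the term that is linear in $\rho$.

**Theorem 1.** *Let $\hat{\mathbb P}\in\mathcal P$ be any nominal law with $\mathbb G(\hat\Sigma,\Sigma^\star)\le\delta\le\rho$. If $\alpha\delta\le1/6$, then*
$$
J(\mathbf K_{\rm dr},\mathbb P^\star)\le J(\mathbf K^\star,\mathbb P^\star)\big(1+\alpha^2(\rho+\delta)^2\big).\tag{7}
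$$
*Without the condition $\alpha\delta\le1/6$, we have $\varsigma\le2\alpha^2(\rho+\delta)^2$.*

*Proof.* Multiplying $\boldsymbol\xi$, $\rho$ and $\delta$ by $\alpha$, we may assume that $\alpha=1$. Rescaling $\mathbf Q$ and $\mathbf R$ by a common factor, we may also assume that $J(\mathbf K_{\rm dr},\mathbb P^\star)=1$. We factor $\Sigma^\star=L^\star L^{\star\top}$ with
$$
L^\star=\begin{bmatrix}I&(\Sigma^\star-I)^{1/2}\end{bmatrix}\in\mathbb R^{d\times2d}.
$$
By (4), $\hat\Sigma$ has a factor $\hat L=L^\star+E$ with $\|E\|\le\delta$. Take $L=\hat L+\Delta$ from Lemma 1, and set
$$
Z=E+\Delta,\qquad W=I_{2d}+\begin{bmatrix}Z\\0\end{bmatrix},\qquad G=WW^\top,\qquad X=ML^\star,\qquad f=\|ML\|^2.
$$
Then $L=L^\star W$, $\|Z\|\le\rho+\delta$, $\|X\|=1$ and $\langle X,XG\rangle=f$. Also $f\ge1$, because $\Sigma^\star\in\mathcal G$. By (5),
$$
f=\langle ML,M^\star L\rangle=\langle XG,M^\star L^\star\rangle\le\|XG\|\sqrt{J^\star}.
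$$
Since $1+\varsigma=1/J^\star$, it follows that
$$
f^2\varsigma\le\|XG\|^2-f^2=\|XG-X\|^2-(f-1)^2.\tag{8}
$$

Let $a$ and $b$ be the smallest and largest singular values of $W$. Mirsky's inequality [15] states that the ordered vectors of singular values of two matrices differ, in Euclidean norm, by at most the Frobenius distance between the matrices. Hence $b-a\le\sqrt2\|Z\|$. As in the Shisha–Mond inequality [16], the relation $G^2\preceq(a^2+b^2)G-a^2b^2I$ gives
$$
\|XG\|^2\le(a^2+b^2)f-a^2b^2\le f^2+(b-a)^2f.
$$
Thus $\varsigma\le2\|Z\|^2/f\le2(\rho+\delta)^2$, which is the second claim. The Appendix uses (6) to remove the factor $2$ when $\delta\le1/6$, which proves (7). $\blacksquare$

**Remark 1.** On the event $\mathbb W(\hat{\mathbb P},\mathbb P^\star)\le\rho$ used in [1], we may take $\delta=\rho$. For $\alpha\rho\le1/6$, this gives $\varsigma\le4\alpha^2\rho^2$, which is at most $\rho/\hat\beta$ times (1). The general bound $8\alpha^2\rho^2$ is below (1) for $0<\rho<2\hat\beta/3$. For larger radii, (1) is already improved by the elementary estimate
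$$
J(\mathbf K_{\rm dr},\mathbb P^\star)\le J_{\rm dr}(\mathbf K^\star)\le(\hat\beta+\rho)^2\|M^\star\|^2\le\alpha^2(\hat\beta+\rho)^2J^\star.
$$

We now turn to radii that may be too small to cover $\Sigma^\star$. The first step compares $M$ with a minimizer $\hat M$ of the nominal cost $\|\cdot\|^2_{\hat\Sigma}$ over $\mathcal M$. Let $\mathcal V=\mathbb RM^\star+\mathcal L$. Let $\hat\alpha=\lambda_{\min}(\hat\Sigma)^{-1/2}$, with $\hat\alpha=\infty$ if $\hat\Sigma$ is singular.

**Proposition 2.** *Suppose that $\|Y\|\le\gamma\|Y\|_{\hat\Sigma}$ for all $Y\in\mathcal V$, with $\gamma<\infty$. Then, for every $\rho\ge0$,*
$$
\|M-\hat M\|_{\hat\Sigma}\le\rho\min\{\hat\alpha,2\gamma\}\,\|\hat M\|_{\hat\Sigma}.
$$

*Proof.* If $\hat\alpha<\infty$, the bound with $\hat\alpha$ follows from (3) and Theorem 1, applied with $\hat{\mathbb P}$ as the true law and $\delta=0$.

For the other bound, normalize $\|M\|_{\hat\Sigma}=1$. Take $L$ from Lemma 1, so that $f=\|ML\|^2\ge1$. Write $\hat M=aM+Y$ with $Y\in\mathcal V$ and $\langle M,Y\rangle_{\hat\Sigma}=0$. Then
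$$
\langle ML,YL\rangle=\langle M\Delta,Y\hat L\rangle+\langle ML,Y\Delta\rangle\le\rho\gamma(1+\sqrt f)\|Y\|_{\hat\Sigma}\le2\rho\gamma f\|Y\|_{\hat\Sigma}.
$$
Taking $M'=\hat M$ in (5) and dividing by $f$ gives
$$
1\le a+2\rho\gamma\|Y\|_{\hat\Sigma}\le(1+4\rho^2\gamma^2)^{1/2}\|\hat M\|_{\hat\Sigma}.
$$
The claim follows because $1=\|\hat M\|_{\hat\Sigma}^2+\|M-\hat M\|_{\hat\Sigma}^2$. $\blacksquare$

The second step controls the sampling error on $\mathcal V$, under either of two tail conditions.

**Assumption 1.** Let $z=(\Sigma^\star)^{-1/2}\boldsymbol\xi$ with $\boldsymbol\xi\sim\mathbb P^\star$. For some $\sigma\ge1$, one of the following holds:

- (a) $\mathbb E\exp((\psi^\top z)^2/\sigma^2)\le2$ for all unit vectors $\psi$;
- (b) $\mathbb E(\psi^\top z)^4\le\sigma^4$ for all unit vectors $\psi$.

The tail assumption of [1] implies (a), by the proof of Lemma 2 there. Gaussian laws, which that assumption excludes, satisfy (a) with $\sigma^2=8/3$. Every $\mathbb P^\star$ with finite fourth moments satisfies (b). For $\zeta\in(0,1)$, define
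$$
d_\zeta=\begin{cases}pT+\log(1/\zeta)&\text{in case (a)},\\ pT/\zeta&\text{in case (b)},\end{cases}\qquad\quad\eta=c_0\sigma^2\sqrt{d_\zeta/N},
$$
where $c_0$ is a sufficiently large absolute constant.

**Lemma 2.** *In the data-driven case, let Assumption 1 hold and let $\eta\le1/2$. With probability at least $1-\zeta$, for all $Y\in\mathcal V$ and $D\in\mathcal L$,*
$$
\|Y\|^2_{\hat\Sigma}\ge(1-\eta)\|Y\|^2_{\Sigma^\star},\qquad
\|M^\star\|^2_{\hat\Sigma}\le(1+\eta)J^\star,\qquad
|\langle M^\star,D\rangle_{\hat\Sigma}|\le\eta\sqrt{J^\star}\,\|D\|_{\Sigma^\star}.\tag{9}
$$

*Proof.* Normalize $J^\star=1$ and write $q=pT$. The letter $C$ denotes absolute constants. Let $X=M^\star(\Sigma^\star)^{1/2}$, so that $\|X\|=1$. By Proposition 1, there is an orthogonal projector $\Pi$ of rank $q$ such that $D(\Sigma^\star)^{1/2}\Pi=D(\Sigma^\star)^{1/2}$ for all $D\in\mathcal L$. In terms of the whitened samples $z^k$ and their average $\bar z$, set
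$$
\mathcal E_0=\frac1N\sum_{k=1}^Nz^kz^{k\top}-I,\qquad\mathcal E=\mathcal E_0-\bar z\bar z^\top=(\Sigma^\star)^{-1/2}\hat\Sigma(\Sigma^\star)^{-1/2}-I.
$$
It suffices to show that each of
$$
e_1=|\operatorname{Tr}(X\mathcal EX^\top)|,\qquad e_2=\|X\mathcal E\Pi\|,\qquad e_3=\max\{0,-\lambda_{\min}(\Pi\mathcal E\Pi)\}
$$
is at most $\eta/2$. The last two claims in (9) then follow directly. The first follows because, for $Y=aM^\star+D$,
$$
\|Y\|^2_{\hat\Sigma}-\|Y\|^2_{\Sigma^\star}\ge-\tfrac\eta2(|a|+\|D\|_{\Sigma^\star})^2\ge-\eta\|Y\|^2_{\Sigma^\star}.
$$

*Case (a).* Let $s_j$ and $\psi_j$ be the nonzero singular values and the right singular vectors of $X$, so that $\sum_js_j^2=1$. Let $\Pi_j$ project onto $\operatorname{range}(\Pi)+\mathbb R\psi_j$, and put $\varepsilon_j=\|\Pi_j\mathcal E\Pi_j\|_2$. Then $e_1$, $e_2$ and $e_3$ are all at most $\bar\varepsilon=(\sum_js_j^2\varepsilon_j^2)^{1/2}$.

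Each $\Pi_j$ has rank at most $q+1$. Put $b(u)=\sigma^2\big(\sqrt{(q+u)/N}+(q+u)/N\big)$. For $u\ge0$, the subgaussian covariance bound [17, Theorem 4.6.1] gives $\|\Pi_j\mathcal E_0\Pi_j\|_2\le Cb(u)$ with probability at least $1-2e^{-u}$. The net bound for a subgaussian mean [1, proof of Lemma 2] gives $\|\Pi_j\bar z\|^2\le C\sigma^2(q+u)/N$ with the same probability.

Integrating these tails yields $\|\varepsilon_j\|_{L^u}\le Cb(u)$ for $u\ge2$. By Minkowski's inequality in $L^{u/2}$, we also have $\|\bar\varepsilon\|_{L^u}\le Cb(u)$. Markov's inequality with $u=2+\log(1/\zeta)$ now gives $\bar\varepsilon\le Cb(u)$ with probability at least $1-\zeta$. Since $q+u\le3d_\zeta$ and $d_\zeta\le N$, this is at most $\eta/2$ for large $c_0$.

*Case (b).* Minkowski's inequality gives $\mathbb E\|Az\|^4\le\sigma^4\|A\|^4$ for every matrix $A$. By independence and the Cauchy–Schwarz inequality,
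$$
\mathbb E\big[\operatorname{Tr}(X\mathcal E_0X^\top)^2\big]\le\frac{\sigma^4}N,\qquad
\mathbb E\|X\mathcal E_0\Pi\|^2\le\frac{\sigma^4q}N,\qquad
\mathbb E\big[\|X\bar z\|^2+\|\Pi\bar z\|^2\big]=\frac{q+1}N.
$$
Oliveira's lower tail bound [11, Theorem 1.1] states that, under (b),
$$
\lambda_{\min}(\Pi\mathcal E_0\Pi)\ge-C\sigma^2\sqrt{(q+\log(8/\zeta))/N}
$$
with probability at least $1-\zeta/4$. Replacing $\mathcal E_0$ by $\mathcal E$ changes each $e_i$ by at most $\|X\bar z\|^2+\|\Pi\bar z\|^2$. We apply Markov's inequality at level $\zeta/4$ to each of the three expectations. With probability at least $1-\zeta$, this gives $\max_ie_i\le C\sigma^2\sqrt{d_\zeta/N}+Cd_\zeta/N\le\eta/2$. $\blacksquare$

Combining the two steps gives our finite-sample guarantee.

**Theorem 2.** *In the data-driven case, let Assumption 1 hold and let $\eta\le1/2$. With probability at least $1-\zeta$, simultaneously for all $\rho\ge0$,*
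$$
J(\mathbf K_{\rm dr},\mathbb P^\star)\le J(\mathbf K^\star,\mathbb P^\star)\left[1+\left(\frac{\rho\min\{\hat\alpha,3\alpha\}+\eta}{1-\eta}\right)^2\right].\tag{10}
$$

*Proof.* Normalize $J^\star=1$ and work on the event (9), which does not depend on $\rho$. Let $D=\hat M-M^\star$. Since $\langle\hat M,D\rangle_{\hat\Sigma}=0$,
$$
(1-\eta)\|D\|^2_{\Sigma^\star}\le\|D\|^2_{\hat\Sigma}=-\langle M^\star,D\rangle_{\hat\Sigma}\le\eta\|D\|_{\Sigma^\star}.
$$
Hence $\|D\|_{\Sigma^\star}\le\eta/(1-\eta)$.

By (9), Proposition 2 applies with $\gamma=\sqrt2\alpha$. Moreover, $\|\hat M\|^2_{\hat\Sigma}\le\|M^\star\|^2_{\hat\Sigma}\le1+\eta$. Therefore
$$
\|M-\hat M\|_{\Sigma^\star}\le\rho\min\{\hat\alpha,3\alpha\}\sqrt{\frac{1+\eta}{1-\eta}}\le\frac{\rho\min\{\hat\alpha,3\alpha\}}{1-\eta}.
$$
The triangle inequality and (3) complete the proof. $\blacksquare$

Because (10) is uniform in $\rho$, the radius may be chosen from the data.

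**Corollary 1.** *Let Assumption 1 hold, let $\epsilon\in(0,1]$, and let*
$$
N\ge16c_0^2\sigma^4\,d_\zeta/\epsilon.
$$
*With probability at least $1-\zeta$, we have $\varsigma\le\epsilon$ for every radius $\rho\le\sqrt\epsilon/(2\min\{\hat\alpha,3\alpha\})$.*

*Proof.* Here $\eta\le\sqrt\epsilon/4\le1/4$, so (10) gives $\sqrt\varsigma\le\frac43(\frac12+\frac14)\sqrt\epsilon=\sqrt\epsilon$. $\blacksquare$

Corollary 1 of [1] uses a radius of order $\epsilon$ and order $\epsilon^{-d}$ samples. Ours allows any radius up to order $\sqrt\epsilon$ and needs order $1/\epsilon$ samples. For a given $\sigma$, the sample size does not depend on the state and input dimensions, the system and cost matrices, or $\Sigma^\star$. It can even be smaller than $d$. The admissible choice $\rho=\frac12(\epsilon\lambda_{\min}(\hat\Sigma))^{1/2}$ is computable from the data.

**Remark 2.** One may also want $J_{\rm dr}$ to be an upper bound on the true cost. By Lemma 1, $\rho\ge\mathbb G(\hat\Sigma,\Sigma^\star)$ suffices, an observation already used in [5]. Applying (4) to the factors $(\Sigma^\star)^{1/2}$ and $(\Sigma^\star)^{1/2}(I+\mathcal E)^{1/2}$ gives $\mathbb G(\hat\Sigma,\Sigma^\star)\le(\operatorname{Tr}\Sigma^\star)^{1/2}\|\mathcal E\|_2$. For a fixed law, this is of order $N^{-1/2}$ in probability. At the radius of order $N^{-1/d}$, $d>4$, prescribed in [1], Theorem 1 thus gives $\varsigma\le(1+o(1))\alpha^2\rho^2$ with probability tending to one.

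### B. Tightness of the bounds

We first show that the dependence on the radius is exact, including its constant. Scalar systems with independent Gaussian noises suffice.

**Theorem 3.** *Fix $\alpha>0$. Consider instances with $n=m=p=1$ and $T=2$, in which $\mathbb P^\star$ is Gaussian with diagonal covariance and $\lambda_{\min}(\Sigma^\star)=\alpha^{-2}$.*

*(i) For all $0\le\delta\le\rho$, the supremum of $\varsigma$ over these instances, and over nominal laws with $\mathbb W(\hat{\mathbb P},\mathbb P^\star)\le\delta$, is at least $\alpha^2(\rho+\delta)^2$.*

*(ii) Let $N\ge5$, $\zeta\in(0,1)$, $\nu=\sqrt{2\log(4/\zeta)/N}$ and $\alpha\rho\ge\nu$. For some such instance, the data-driven DR controller satisfies*
$$
\varsigma\ge\Big(\frac{\alpha\rho-\nu}{1+\nu}\Big)^2
$$
*with probability at least $1-\zeta$.*

*Proof.* By scaling, let $\alpha=1$. For $r\ge0$ and $\beta\ge1$, consider
$$
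x_1=x_0+u_0+w_0,\qquad y_t=\frac r\beta x_t+v_t,\qquad J=\mathbb E\big[\beta^{-2}x_1^2+\beta^{-4}(u_0^2+u_1^2)\big].
$$
Under $\mathbb P^\star$, let $(x_0,w_0,v_0,v_1)=(\beta g_1,g_2,g_3,g_4)$, with $g$ standard normal. Writing $u_0=\beta\kappa y_0$, we have
$$
x_1/\beta=g_1+\kappa(rg_1+g_3)+g_2/\beta.
$$
The choice $\kappa=-r/(1+r^2)$, $u_1=0$ shows that $\limsup_{\beta\to\infty}J^\star\le1/(1+r^2)$.

Let $\hat{\mathbb P}$ be the law of $(\beta\hat g_1,\hat g_2,\hat g_3,\hat g_4)$, where $\hat g$ has zero mean and nonsingular covariance and does not depend on $\beta$. Put $\hat y=r\hat g_1+\hat g_3$, and suppose that
$$
|\mathbb E[\hat y\hat g_1]|\le\rho\|\hat g_1\|_{L^2}.\tag{11}
$$
The adversary can then subtract from $v_0$ the $L^2$ projection of $\hat y$ onto $\hat g_1$. This turns the first measurement into a variable $y^\perp\ne0$ that is uncorrelated with $\hat g_1$. The gain $\kappa$ of the DR controller therefore satisfies
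$$
\big(\|\hat g_1\|_{L^2}^2+\kappa^2\|y^\perp\|_{L^2}^2\big)^{1/2}-\frac{\|\hat g_2\|_{L^2}}\beta
\le J_{\rm dr}(\mathbf K_{\rm dr})^{1/2}\le J_{\rm dr}(0)^{1/2}\le\|\hat g_1\|_{L^2}+\frac{\|\hat g_2\|_{L^2}+\sqrt2\rho}\beta.
$$
Hence $\kappa\to0$ as $\beta\to\infty$. Since $J(\mathbf K_{\rm dr},\mathbb P^\star)\ge(1+\kappa r)^2$, condition (11) implies $\liminf_{\beta\to\infty}\varsigma\ge r^2$.

For (i), take $r=\rho+\delta$ and $\hat g=(g_1,g_2,g_3-\delta g_1,g_4)$. Then $\mathbb W(\hat{\mathbb P},\mathbb P^\star)\le\delta$, and (11) holds with equality.

For (ii), let $\hat g$ follow the centered empirical law of $N$ samples of $g$. Its covariance is almost surely nonsingular. Set $\nu'=\sqrt{2\log(3/\zeta)/N}$ and $r=(\rho-\nu')/(1+\nu')$. As a function of the samples,
$$
\mathbb E[\hat y\hat g_1]/\|\hat g_1\|_{L^2}=r\|\hat g_1\|_{L^2}+g'/\sqrt N,
$$
where $g'$ is standard normal. By Gaussian concentration, the events $\|\hat g_1\|_{L^2}>1+\nu'$ and $|g'|>\nu'\sqrt N$ each have probability at most $\zeta/3$. Thus (11) holds with probability at least $1-2\zeta/3$. Since $r>(\rho-\nu)/(1+\nu)$, Fatou's lemma gives the claim for sufficiently large $\beta$. $\blacksquare$

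Theorems 1 and 3(i) show that the worst-case price **equals** $\alpha^2(\rho+\delta)^2$ for all $\rho\ge\delta$ when $\alpha\delta\le1/6$. For a fixed law, $\hat\alpha\to\alpha$ as $N\to\infty$, so Theorem 3(ii) shows that the limiting coefficient of $\rho$ in (10) is optimal as well. We finally show that the sample size in Corollary 1 has the optimal order for Gaussian laws.

**Theorem 4.** *Let $p\ge1$, $T\ge2$, $0<\epsilon\le1/64$ and $0<\zeta\le1/8$. There are a system with $n=m=1$ and a cost with the following property. Suppose that a rule maps $N$ samples to a controller $\mathbf K\in\mathcal K$, and achieves $J(\mathbf K,\mathbb P^\star)\le(1+\epsilon)J^\star$ with probability at least $1-\zeta$ for every zero mean Gaussian $\mathbb P^\star$ with $\frac13I\preceq\Sigma^\star\preceq3I$. Then*
$$
N\ge\frac{pT+\log(1/\zeta)}{160\,\epsilon}.
$$

*Proof.* Take $A_t=0$, $B_t=1$, $C_t=0$ and the cost $x_{T-1}^2+\|\mathbf u\|^2$. Let $\tilde v=(v_0,\dots,v_{T-2})\in\mathbb R^\ell$, where $\ell=p(T-1)\ge pT/2$. For $\|\theta\|\le1$, define $\mathbb P_\theta$ by $w_{T-2}=\theta^\top\tilde v+g$, where $g$ and all other coordinates of $\boldsymbol\xi$ are independent standard normals. The eigenvalues of its covariance lie between $(3-\sqrt5)/2$ and $(3+\sqrt5)/2$, and hence in $[1/3,3]$.

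Every controller has $u_{T-2}=a^\top\tilde v$ for some vector $a$. Its cost is at least
$$
1+\|a+\theta\|^2+\|a\|^2=1+\tfrac12\|\theta\|^2+\tfrac12\|2a+\theta\|^2,
$$
with equality if the other inputs vanish. Thus $J^\star=1+\frac12\|\theta\|^2$, and whenever the rule succeeds, $-2a$ is within $\sqrt{3\epsilon}<2\sqrt\epsilon$ of $\theta$. The rule therefore identifies $\theta$ in any $4\sqrt\epsilon$-separated subset of the unit ball, with error probability at most $\zeta$. Moreover, $\mathrm{KL}(\mathbb P_\theta^N\,\|\,\mathbb P_{\theta'}^N)=N\|\theta-\theta'\|^2/2$.

We apply two standard testing bounds [12, Ch. 2]. For two points at distance $4\sqrt\epsilon$, the Bretagnolle–Huber inequality gives $2\zeta\ge\frac12e^{-8N\epsilon}$. Hence
$$
8N\epsilon\ge\log\frac1{4\zeta}\ge\frac13\log\frac1\zeta\ge\log2.
$$
By a volume comparison, the ball of radius $8\sqrt\epsilon\le1$ contains a $4\sqrt\epsilon$-separated set of at least $2^\ell$ points. The divergence of each corresponding law $\mathbb P_\theta^N$ from $\mathbb P_0^N$ is at most $32N\epsilon$. Fano's inequality then gives
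$$
\tfrac78\ell\log2\le32N\epsilon+\log2\le40N\epsilon.
$$
We conclude that $pT\le132N\epsilon$ and $\log(1/\zeta)\le24N\epsilon$. Adding the two bounds proves the claim. $\blacksquare$

## IV. Conclusion

We showed that the worst-case price of Wasserstein distributional robustness in linear quadratic control is $\alpha^2(\rho+\delta)^2$, for every radius $\rho\ge\delta$, once the nominal error satisfies $\alpha\delta\le1/6$. We also showed that the data-driven DR controller attains the minimax sample complexity $(pT+\log(1/\zeta))/\epsilon$, up to constants, for every radius up to order $\sqrt\epsilon/\alpha$.

For $\alpha\delta>1/6$, our upper and lower bounds differ by a factor of two, and we do not know whether (7) continues to hold. We do not claim that the dependence on $\sigma$ is optimal, nor the dependence on $\zeta$ under fourth moments alone. As in [1], both the DR controller and the oracle are restricted to linear policies.

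## References

[1] A. Martin and G. Belgioioso, "The price of distributional robustness in linear quadratic control," arXiv:2609.17113, 2026.

[2] B. Taşkesen, D. A. Iancu, Ç. Koçyiğit, and D. Kuhn, "Distributionally robust linear quadratic control," arXiv:2305.17037, 2023.

[3] J. Nylöf, D. Kuhn, J. Lygeros, and G. Ferrari-Trecate, "Optimality of affine policies in distributionally robust linear-quadratic control with temporally correlated noise," arXiv:2609.27653, 2026.

[4] R. Gao, "Finite-sample guarantees for Wasserstein distributionally robust optimization: Breaking the curse of dimensionality," *Operations Research*, 2023.

[5] V. A. Nguyen, S. Shafiee, D. Filipović, and D. Kuhn, "Mean-covariance robust risk measurement," arXiv:2112.09959, 2021.

[6] D. Bartl, S. Drapeau, J. Obłój, and J. Wiesel, "Sensitivity analysis of Wasserstein distributionally robust optimization problems," arXiv:2006.12022, 2020.

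[7] H. Lam, "On the impossibility of statistically improving empirical optimization: A second-order stochastic dominance perspective," arXiv:2105.13419, 2021.

[8] E. Stefansson, D. Vävinggren, and A. H. Ribeiro, "Distributionally robust linear regression through the lens of adversarial training," arXiv:2609.39449, 2026.

[9] S. Nietert and D. Kuhn, "Regret-optimal Wasserstein-robust linear regression," arXiv:2610.42109, 2026.

[10] H. Mania, S. Tu, and B. Recht, "Certainty equivalence is efficient for linear quadratic control," *NeurIPS*, 2019.

[11] R. I. Oliveira, "The lower tail of random quadratic forms with applications to ordinary least squares," *Probability Theory and Related Fields*, 2016.

[12] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

[13] M. Gelbrich, "On a formula for the $L^2$ Wasserstein metric between measures on Euclidean and Hilbert spaces," *Mathematische Nachrichten*, 1990.

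[14] R. Bhatia, T. Jain, and Y. Lim, "On the Bures–Wasserstein distance between positive definite matrices," *Expositiones Mathematicae*, 2019.

[15] L. Mirsky, "Symmetric gauge functions and unitarily invariant norms," *Quarterly Journal of Mathematics*, 1960.

[16] O. Shisha and B. Mond, "Bounds on differences of means," in *Inequalities*. Academic Press, 1967.

[17] R. Vershynin, *High-Dimensional Probability*, 1st ed. Cambridge University Press, 2018.

## Appendix

*Proof of (7).* We keep the notation and normalizations from the proof of Theorem 1, and assume $\delta\le1/6$. If $Z=0$, then (8) gives $\varsigma=0$. So let $Z\ne0$, which implies $\rho>0$. Split $L$, $Z$, $E$ and $\Delta$ into two $d\times d$ blocks each, for example $L=[L_1\ \ L_2]$. Then $L_1=I+Z_1$. Define
$$
r=\rho+\delta,\quad z=\|Z\|,\quad s=\|Z_1\|,\quad\chi=s/z,\quad\phi=f-1,\quad P=M^\top M,\quad\Omega=L_1L_1^\top-I.
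$$
Note that $z\le r$, $2\delta\le r$, $\phi\ge0$, $\chi\in[0,1]$ and $\|Z_2\|^2=z^2(1-\chi^2)$.

Since $XG=MLW^\top$, block multiplication gives $XG-X=M[\,\Omega+L_2Z_2^\top\ \ \ Z_2\,]$. By (6), $PL_2=\lambda\Delta_2$. Hence (8) becomes
$$
f^2\varsigma\le S_1+S_2-\phi^2,\tag{12}
$$
where
$$
S_1=\|M\Omega\|^2+2\lambda\langle\Delta_2,\Omega Z_2\rangle,\qquad S_2=\|ML_2Z_2^\top\|^2+\|MZ_2\|^2.
$$
We will show that the right-hand side of (12) is at most $r^2f^2$.

*Step 1: consequences of the adversary's optimality.* By (6),
$$
(I-P/\lambda)L_1=L_1-\Delta_1=I+E_1,\qquad0\preceq I-P/\lambda\preceq I.
$$
All singular values of $L_1$ are therefore at least $1-\delta$.

Let $\psi$ be a unit top eigenvector of $P$, and let $\mu=\|P\|_2/\lambda$. Then $(1-\mu)\|L_1^\top\psi\|\ge1-\delta$ and $\mu\|L_1^\top\psi\|=\|\Delta_1^\top\psi\|\le\rho$. Thus $\mu\le\rho/(1+\rho-\delta)$. Setting
$$
\omega=2\lambda\rho z^2/r,\qquad\kappa=2+r-4\delta,
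$$
we can write this bound as
$$
\|P\|_2\,z^2\le\frac{\omega r}{\kappa+r}.\tag{13}
$$

Next, $E=Z-\Delta$ and $\|\Delta\|=\rho$. Using $\rho\ge\delta$ and $z\le r$, we find
$$
2\langle\Delta,Z\rangle=\rho^2+z^2-\|E\|^2\ge(\rho-\delta)r+z^2\ge2\rho z^2/r.
$$
Since $\|M(L-Z)\|^2=\|X\|^2=1$, it follows from (6) and (13) that
$$
\phi=2\lambda\langle\Delta,Z\rangle-\|MZ\|^2\ge\omega-\frac{\omega r}{\kappa+r}=\frac{\omega\kappa}{\kappa+r}.
$$
Together with (13), this gives
$$
\omega\le\phi\,(1+r/\kappa),\qquad\|P\|_2\,z^2\le\phi\,r/\kappa.\tag{14}
$$

*Step 2: the term $S_1$.* Because $P=\lambda\Delta_1L_1^{-1}$,
$$
S_1=\lambda\big\langle\Delta,[\,\Omega^2L_1^{-\top}\ \ \ 2\Omega Z_2\,]\big\rangle\le\lambda\rho\big(\|\Omega^2L_1^{-\top}\|^2+4\|\Omega Z_2\|^2\big)^{1/2}.
$$
Write the singular values of $L_1$ as $1+\tau_i$. Mirsky's inequality gives $\sum_i\tau_i^2\le s^2$. Step 1 gives $\tau_i\ge-1/6$, so $|\tau_i|\le1+\tau_i$. The singular values of $\Omega^2L_1^{-\top}$ are
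$$
\frac{\tau_i^2(2+\tau_i)^2}{1+\tau_i}=\tau_i^2\Big(4+\frac{\tau_i^2}{1+\tau_i}\Big)\le\tau_i^2(4+s).
$$
Hence $\|\Omega^2L_1^{-\top}\|\le s^2(4+s)$. We also have $\|\Omega\|_2\le s(2+s)$. By the triangle inequality in $\mathbb R^2$,
$$
S_1\le2\lambda\rho sz\,\Big\|\Big(\chi\big(2+\tfrac s2\big),\ \sqrt{1-\chi^2}\,(2+s)\Big)\Big\|\le2\lambda\rho sz\Big(2+s\sqrt{1-\tfrac34\chi^2}\Big).
$$
Put $h=\chi^2-\frac38\chi^4$. Using $s=\chi z\le\chi r$, the bound $\sqrt{1-\frac34\chi^2}\le1-\frac38\chi^2$, and (14), we get
$$
S_1\le\omega(2r\chi+r^2h)\le\phi\,(1+r/\kappa)(2r\chi+r^2h).\tag{15}
$$

*Step 3: the term $S_2$.* By Step 1,
$$
(1-2\delta)\|MZ_2\|^2\le(1-\delta)^2\|M\|^2\|Z_2\|^2\le\|ML_1\|^2\|Z_2\|^2.
$$
We also have $\|ML_2Z_2^\top\|^2\le\|ML_2\|^2\|Z_2\|^2$ and $\|ML_1\|^2+\|ML_2\|^2=f$. With (14) and $2\delta\le r$, this gives
$$
S_2\le f\|Z_2\|^2+2\delta\|MZ_2\|^2\le r^2(1-\chi^2)\,(f+\phi/\kappa).\tag{16}
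$$
Adding (15) and (16), we obtain
$$
S_1+S_2\le fr^2(1-\chi^2)+\phi\Lambda,\qquad\Lambda=2r\chi+r^2\Big(h+\frac{2\chi+rh+1-\chi^2}\kappa\Big).\tag{17}
$$

*Step 4: a scalar inequality.* We claim that
$$
\Lambda\le2r\chi\sqrt{1+r^2}+r^2(1+\chi^2).\tag{18}
$$
Let $\Xi$ be $\kappa/r^2$ times the right-hand side of (18) minus $\kappa/r^2$ times its left-hand side. We have $\sqrt{1+r^2}-1\ge r^2/(2+r)$ and $\kappa/(2+r)\ge1-2\delta$. Therefore
$$
\Xi\ge(2-4\delta)\big(1+\tfrac38\chi^4\big)+r\big[1-\chi^2+\tfrac34\chi^4+2\chi(1-2\delta)\big]+(1-\chi)^2-2.
$$
The square bracket is nonnegative, so we may replace $r$ by its lower bound $2\delta$. Collecting terms and using $\delta\le1/6$ gives
$$
\Xi\ge\tfrac34\chi^4+(1-2\delta)(1-\chi)^2-8\delta^2\chi\ge\tfrac23\big(\chi^4+(1-\chi)^2\big)-\tfrac29\chi\ge\tfrac13(1-\chi+\chi^2)^2-\tfrac29\chi.
$$
Since $1-\chi+\chi^2\ge\max\{\frac34,\chi\}$, the last expression is at least $\frac14\chi-\frac29\chi\ge0$. This proves (18).

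*Step 5: conclusion.* Insert (17) and (18) into (12), and use $2\phi r\chi\sqrt{1+r^2}\le r^2\chi^2+\phi^2(1+r^2)$. This yields
$$
f^2\varsigma\le(1+\phi)r^2(1-\chi^2)+\phi r^2(1+\chi^2)+r^2\chi^2+\phi^2r^2=r^2(1+\phi)^2=r^2f^2.
$$
Hence $\varsigma\le(\rho+\delta)^2$, which is (7). $\blacksquare$
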